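# The Complexity of Sequential Routing Games on a Fixed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequential routing game, edges are FIFO queues and agents choose their edges one at a time. The known hardness proofs for subgame perfect equilibrium (SPE) encode a formula in the network. We ask whether the network needs to be part of the input at all. We give one acyclic digraph, with 78 edges of unit length and capacity, on which computing the outcome of a pure SPE is PSPACE-hard. Under simultaneous actions, deciding whether a pure SPE exists on it is PSPACE-complete. The input is only the ordered list of the agents' sources and sinks, and no agent has more than two paths. These results hold for every polynomial-time tie-breaking rule that follows the list order at the sources, including priorities on incoming edges. In contrast, for such rules and any fixed acyclic network, deciding whether an agent has a winning strategy is in coNP.

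## 1 Introduction

Routing games over time describe selfish agents who move through a network and delay one another in its queues. In their *sequential* version [CCCW17], an agent observes the traffic and picks a new edge at each vertex, so the natural solution concept is subgame perfect equilibrium. Ismaili [Ism18] shows that computing its outcome is PSPACE-hard. His reduction builds new roads for every variable and every clause of a quantified formula.

A road map, however, stays the same from day to day while its traffic changes. Ismaili observes that lengths and capacities are not the source of hardness, since they can all equal one. We ask the next question: *does the hardness come from the network?* If one acyclic network is fixed once and for all, can equilibria be computed in time polynomial in the number of agents?

There are reasons to expect so. On such a network, an agent has a constant number of paths and makes a constant number of decisions. Moreover, the answer is yes for static congestion games in which unweighted agents pick their paths in turn: there are polynomially many load vectors, and backward induction becomes a dynamic program over them.

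We show that with FIFO queues the answer is no, unless P = PSPACE. A queue remembers the order of its agents, so it can store many bits. In an acyclic network, congestion only carries these bits downstream. But an agent who sees congestion ahead and avoids it copies a bit back upstream, into her own choice. This closes a loop, and the same few edges can evaluate a circuit of any size.

**Related Work.** For atomic FIFO games in which agents commit to whole paths, [HMRT11, WHK14] give hardness results and examples without pure equilibria, and [Ism17] shows that equilibrium existence is $\Sigma_2^P$-complete. Priorities on incoming edges are studied in [SSV18]. With such priorities, an acyclic network and a common sink, the sequential game has an SPE whose outcome is built greedily [CCCW17, CCCW21].

The closest work is [Ism18]. It derives the hardness of SPE from the hardness of winning strategies, on networks that grow with the formula. Its gadgets rely on a priority order over agents, and it leaves equilibria under edge priorities for further study. For static congestion games played in turns, hardness of SPE is shown in [PST12, CJKU15]. Social optima of static games are NP-hard on networks of treewidth two [BGKM24], but these networks also grow. We know of no earlier hardness result for SPE of FIFO routing games on a fixed network.

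Several of our ingredients are borrowed. Sending a bit as a one-round delay of an auxiliary agent is the idea behind the backfires of [Ism17] and the looseners of [Ism18]. Matching pennies is the usual obstacle to pure equilibria in these games [WHK14, Ism17]. Queues serve as memory in Post's tag systems [Min61], and non-strategic queueing networks can simulate counter machines [GK09]. We cross wires by the exclusive-or trick for planar circuits [Gol77, McC81].

**Our contributions.** We construct an acyclic digraph $G^\star$ with 68 vertices and 78 edges. Strategies are pure. A tie-breaking rule must follow the input order at the sources and is otherwise arbitrary. In all our reductions, every agent has at most two paths.

- **Th. 1** The network $G^\star$ simulates every game in which players pick one bit each, in turn, and pay 0/1 costs given by a Boolean circuit.
- **Th. 2** On $G^\star$, under every rule, computing the outcome of an SPE is PSPACE-hard. It is already hard to predict one agent's first edge.
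- **Th. 3** On $G^\star$ with simultaneous actions, SPE existence is PSPACE-hard under every rule, and PSPACE-complete under every polynomial-time rule.
- **Th. 4** On every fixed acyclic network, under every polynomial-time rule, the best-response problem is in P and the winning-strategy problem is in coNP.

## 2 Preliminaries

We use the model of [Ism18], restricted to acyclic networks.

**Definition 1 (Sequential FIFO routing game, FRoG).** A FRoG on an acyclic digraph $G=(V,E)$ is a list of agents $1,\dots,n$. Agent $i$ has a source $s_i$ and a sink $s_i^\ast\neq s_i$ reachable from it. Each edge holds a FIFO queue.

In round 0, each agent enters an edge of her choice out of her source. In each round $t\ge1$, the first agent of every queue that is nonempty at the start of the round leaves her edge. If its head is her sink, she exits with *total delay* $C_i=t$. Otherwise she enters, in the same round, an edge of her choice out of that vertex. If there is none, she exits with $C_i=\infty$. ⋄

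An agent uses each edge at most once, so every play ends by round $n|E|$.

**Definition 2 (Subgame perfect equilibrium).** A *history* records all moves made so far. A *strategy* of an agent selects an edge at every history where she has to move. A strategy profile is an *SPE* if there is no history from which an agent can lower her total delay by changing her own strategy. ⋄

Since the game is finite, it suffices to check deviations at a single history.

**Definition 3 (Clean history).** An edge is *safe* for an agent if her sink is its head or is reachable from its head. She is *lost* once she has entered an unsafe edge. A history or a play is *clean* if nobody is lost. ⋄

Agents may take unsafe edges, and an SPE must also be an equilibrium after they do.

For a given edge, let $A(t)$ be the number of agents who enter it in round $t$. Let the *backlog* $B(t)$ be the number who entered before round $t$ and leave after round $t$. Then

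$$B(t+1)=\max\{0,\;B(t)+A(t)-1\},\tag{1}$$

and an agent who is the only one to enter in round $t$ leaves in round $t+1+B(t)$.

*Example 1.* Two agents enter an empty edge in round $t-1$, a third may enter in round $t$, and a fourth enters in round $t+1$. The fourth leaves in round $t+3$ if the third came, and in round $t+2$ otherwise. Her timing records the third agent's decision, however the tie between the first two is broken.

### 2.1 Discussion on Tie-breaking and Actions

Agents who enter the same edge in round 0 queue in list order. In later rounds, a *tie-breaking rule* orders the agents who enter an edge together. It may be any deterministic function of the history and of the moves of the current round.

Within a round, actions are either *simultaneous*, or *sequential* in list order, with each agent seeing the earlier moves. The three settings of [Ism18] are special cases:

- **(RO)** Actions are simultaneous, and ties follow the list order.
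- **(RE)** Actions are simultaneous, and ties follow a fixed order on the incoming edges of each vertex. As in [CCCW17], the order on agents matters only when they enter the network.
- **(RR)** Actions are sequential, and ties follow the list order.

On a fixed network, the order at the sources has to carry the input. If lists were sorted by source and sink, there would be only polynomially many instances of each size. Such a problem is not NP-hard under many-one reductions unless P = NP [Mah82].

### 2.2 Computational problems on a fixed network

Fix a network $G$, a tie-breaking rule and a type of actions. The input of each problem below contains a FRoG on $G$, written as an explicit list of agents.

- **Br$(G)$:** Given also an agent $i$, paths for the others and a threshold $\theta$, has $i$ a path with $C_i\le\theta$?
- **Win$(G)$:** Given also $i$ and $\theta$, has $i$ a strategy that ensures $C_i\le\theta$ against all strategies of the others?
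- **Exist$(G)$:** Is there an SPE?
- **Find$(G)$:** Output the paths induced by some SPE, if there is one.

## 3 The Universality of One Network

We show that a single network can simulate all games of the following kind.

**Definition 4 (Circuit game).** A *circuit game* $(g,h)$ consists of a Boolean circuit $g:\{0,1\}^m\to\{0,1\}^m$ and a number $h\in\{1,2\}$ with $h\le m$. Player $j\in\{1,\dots,m\}$ picks a bit $x_j$ and pays $g_j(x)$. The first $h$ players move simultaneously. The others then move one by one in increasing order, seeing all earlier bits. ⋄

**Theorem 1.** *There are an acyclic digraph $G^\star$, with 68 vertices and 78 edges, and a polynomial-time algorithm that maps each circuit game $(g,h)$ to a FRoG on $G^\star$ and integers $\theta_1,\dots,\theta_m$, with the following properties.*

*Every agent has at most two source-sink paths. The $m$ players are among the agents. Each has two paths, labelled 0 and 1, and the first $h$ players choose between them in round 0. Under every tie-breaking rule, with either type of actions if $h=1$ and with simultaneous actions if $h=2$:*

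*(a) The SPEs of the circuit game are exactly the restrictions of the SPEs of the FRoG to the players' choices of label at clean histories.*

*(b) If the players choose $x$ in the play induced by an SPE, then player $j$ has total delay $\theta_j+g_j(x)$.*

The proof takes up the rest of this section. We first describe the network, and then three gadgets that write, store and read a bit. Each gadget is a timetable of agents and adds no edge. Finally we assemble them along a circuit.

**Definition 5 (The network $G^\star$).** Start with twelve vertex-disjoint edges, called *stations*. For $k,a\in\{0,1\}$, they are the write stations $w_{k,a}$, the read stations $r_{k,a}$, the memories $q_k$, the parking $p$ and the final station $f$. We call $k$ the *side*. Write $e^-$ and $e^+$ for the tail and the head of station $e$. Add the following.

- Sixteen *links*, where $e\to e'$ denotes the edge $(e^+,e'^-)$:
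$$w_{k,a}\to r_{k,a},\quad w_{k,a}\to q_k,\quad q_k\to r_{1-k,a},\quad w_{0,a}\to p,\quad p\to f,\quad q_1\to f.$$
- Four *fork* vertices $c_0,c_1,o_1,o_2$, with the eight edges $(c_k,w_{k,a}^-)$ and $(o_j,w_{0,a}^-)$.
- Two vertices $z_0,z_1$, with the four edges $(r_{k,a}^+,z_k)$.
- Thirty-eight *feeders*: three edges into the tail of each station, and one into each of $c_0,c_1$. Each feeder starts at its own new vertex. ⋄

```
                      z0
                      ^
                      |
              +-----> R0 <--------+
              |                   |
c0,o1,o2 ---> W0 --> p --> f <--- q1
              |                   ^
              v                   |
              q0 ---> R1 <------- W1 <--- c1
                      |
                      v
                      z1
```

**Fig. 1.** The network $G^\star$ without its feeders. The symbol Wk stands for the two stations $w_{k,0},w_{k,1}$, and Rk for $r_{k,0},r_{k,1}$.

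The network is acyclic, since every path respects the order: feeders, forks, write stations, $\{q_0,q_1,p\}$, read stations and $f$, and finally $\{z_0,z_1\}$.

We use five kinds of agents. "Via $v$" means that the source is the tail of a feeder into $v$.

| Kind | Source | Sink | Stations on her path |
|---|---|---|---|
| blank | via $v$ | $v$ | none |
| blank | $o_j$ | $w_{0,a}^-$ | none |
| filler | via $e^-$ | $e^+$ | $e$ |
| messenger | via $w_{k,a}^-$ | $r_{1-k,b}^+$ | $w_{k,a},\ q_k,\ r_{1-k,b}$ |
| messenger | via $w_{1,1}^-$ | $f^+$ | $w_{1,1},\ q_1,\ f$ |
| messenger | via $w_{1,0}^-$ | $q_1^+$ | $w_{1,0},\ q_1$ |
| reader | via $c_k$ | $z_k$ | $w_{k,a},\ r_{k,a}$, for $a=0$ or $1$ |
| player | via $c_0$, or $o_j$ | $f^+$ | $w_{0,a},\ p,\ f$, for $a=0$ or $1$ |

Readers and players are called *choosers*. The *bit* of a chooser is the label $a$ of her path.

**Lemma 1.** *A chooser has exactly two source-sink paths, which separate at her fork. Every other agent has exactly one. Links, edges out of $c_k$ and edges into $z_k$ are always crossed in one round.*

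*Proof (Lemma 1).* No write station is reachable from another. After $w_{k,a}$ there are at most three continuations:

- Station $r_{k,a}$ leads only to $z_k$.
- Station $q_k$ leads only to the read stations of side $1-k$, to $z_{1-k}$ and, if $k=1$, to $f$.
- Station $p$ is available only if $k=0$, and leads only to $f$.

Hence the table lists all paths. For the last claim, the tail of such an edge has one incoming edge and is nobody's source. So at most one agent enters the edge per round, and its backlog stays zero by (1). ∎

This explains the two sides. A messenger who had to go from $w_{k,a}$ to $r_{k,a}$ could take the direct link and skip the memory.

**Injections.** No edge leads to a feeder. Thus, in every play, the $t$-th listed agent of a feeder reaches its head in round $t$. By padding with blanks, we can make the agents of a feeder reach its head in any prescribed distinct rounds $t\ge1$. The tail of a station has only one outgoing edge, so we can make up to three agents per round enter each station. We say that they are *injected*.

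A chooser is *scheduled at* $\tau$ if she reaches $c_k$ in round $\tau-1$. She then enters the write station of her choice in round $\tau$.

Each gadget occupies its stations during an interval of rounds, its *period*. In Lemmas 2–4 we assume that these stations are empty when the period starts, and that only the agents mentioned enter them during the period. The proofs show that everybody has left by the end of the period. Hence gadgets with disjoint periods can share a station.

**Definition 6 (Writer).** Consider $d\in\{1,2\}$ choosers on side $k$. The last is scheduled at $\tau$ and the first at $\tau'=\tau-20(d-1)$. A *writer* for them has period $[\tau'-1,\tau+14]$ and makes these injections.

- In round $\tau'-1$, it injects $d+1$ fillers into $w_{k,0}$ and two fillers into $w_{k,1}$.
- In each round of $[\tau'+1,\tau+11]$ other than $\tau$, it injects one agent into each of $w_{k,0}$ and $w_{k,1}$.

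The writer has a set of *output rounds*, which is $\emptyset$, $\{\tau+1\}$ or $\{\tau+1,\tau+11\}$. The agent injected into $w_{k,a}$ in an output round is *messenger $a$* of that output. All other injected agents are fillers. ⋄

**Lemma 2.** *Let $y$ be the conjunction of the $d$ choosers' bits. In a clean play, a chooser or messenger who enters a write station in round $t$ enters her next station during $[t+2,t+4]$. For each output, messenger $y$ enters $q_k$ in a strictly later round than messenger $1-y$.*

*Proof (Lemma 2).* By (1), the backlog in round $\tau'$ is $d$ on $w_{k,0}$ and $1$ on $w_{k,1}$. In each round of $[\tau',\tau+11]$, each station receives exactly one agent, unless the chooser of that round takes the other station. In that case it receives nobody, and its backlog drops by one if it is positive.

So choosers and messengers enter alone and meet a backlog of at most 2. Adding one round for the link gives the first claim. Everybody has left by round $\tau+14$.

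Let $\nu$ be the number of choosers with bit 0. In an output round, the backlog is $d-(d-\nu)=\nu$ on $w_{k,0}$, and $\max\{0,1-\nu\}$ on $w_{k,1}$. If $y=1$, these are 0 and 1. If $y=0$, the first is positive and the second is 0. ∎

A bit is now encoded by the order of two messengers. A FIFO queue preserves this order for as long as we need.

**Definition 7 (Delay line).** Let $\gamma\in\{1,2\}$. Consider rounds $1\le t_0<\alpha_1<\dots<\alpha_J$ and $\beta_j=\beta_1+20(j-1)$ such that, for all applicable $j$,

$$\alpha_{j+1}\ge\alpha_j+10,\qquad \beta_j\ge\alpha_j+10,\qquad \beta_1-t_0\le3(\alpha_1-t_0).\tag{2}$$

A *delay line* on a station has period $[t_0,\beta_J+1]$. It injects batches of fillers at three per round, possibly fewer in the last round of a batch. Batch 0 has $\beta_1-t_0-1$ fillers and starts in round $t_0$. For $1\le j<J$, batch $j$ has $20-\gamma$ fillers and starts in round $\alpha_j+3$. ⋄

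**Lemma 3.** *Suppose that for each $j$, a group of $\gamma$ agents enters the station in distinct rounds of $[\alpha_j,\alpha_j+2]$. Then group $j$ leaves in rounds $\beta_j,\dots,\beta_j+\gamma-1$, in its order of arrival.*

*Proof (Lemma 3).* By the last inequality in (2), batch 0 has entered before round $\alpha_1$. Batch $j\ge1$ takes at most seven rounds, so it has entered by round $\alpha_j+9<\alpha_{j+1}$. The queue order is therefore batch 0, group 1, batch 1, group 2, and so on, with ties only among fillers. The first member of group $j$ has rank $\beta_j-t_0$ in this order.

The agent of rank $\rho$ enters before round $t_0+\rho$. In batch 0, she enters in round $t_0+\lceil\rho/3\rceil-1$. In group $j$ or batch $j\geq1$, she enters by round $\alpha_j+9<\beta_j\le t_0+\rho$. The first agent leaves in round $t_0+1$, so by induction the agent of rank $\rho$ leaves in round $t_0+\rho$. ∎

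**Definition 8 (Detector).** A *detector at* $\tau$ on a station injects two fillers in round $\tau$ and two in round $\tau+1$. Its period is $[\tau-1,\tau+6]$. ⋄

**Lemma 4.** *Suppose that one messenger enters the station in round $\tau-1+\lambda$, where $\lambda\in\{0,1\}$, and that at most one chooser enters, during $[\tau+2,\tau+4]$. Then this chooser leaves in round $\tau+5+\lambda$.*

*Proof (Lemma 4).* By (1), we have $B(\tau)=0$, $B(\tau+1)=1+\lambda$ and $B(\tau+2)=2+\lambda$. So the last of the fillers and the messenger leaves in round $\tau+4+\lambda$. The chooser has entered by then, behind all of them, and leaves one round later. ∎

Thus a detector charges one round for a late messenger. It also erases any difference in the time the chooser spent on her write station.

Since bits leave a memory in the order in which they entered, we need circuits whose wires do not cross.

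**Definition 9 (Queue circuit).** A *gate* has one or two input ports and zero, one or two output ports. Every output carries the conjunction of the inputs. A *queue circuit* consists of rows $0,\dots,D$, each a nonempty list of gates. In each row, input ports and output ports are numbered from left to right.

For $\ell<D$, row $\ell$ has as many outputs as row $\ell+1$ has inputs. Output $j$ of row $\ell$ is joined to input $j$ of row $\ell+1$ by a wire, which may negate its value. The circuit maps the inputs of row 0 to the outputs of row $D$. ⋄

**Lemma 5.** *Every Boolean circuit $g:\{0,1\}^m\to\{0,1\}^m$ can be turned in polynomial time into an equivalent queue circuit with $D$ odd.*

*Proof (Lemma 5).* Let row 0 compute the identity, and view the outputs of a row as a list. One further row can negate an entry, duplicate it in place, delete it, or replace two adjacent entries by their conjunction. If a binary operation $*$ can be applied to adjacent entries, then so can

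$$(u,v)\mapsto(u,u,v,v)\mapsto(u,\,u*v,\,v)\mapsto(u,\,u*v,\,u*v,\,v)\mapsto\big(u*(u*v),\,(u*v)*v\big).$$

When $*$ is NAND, one more NAND on the result gives $u\oplus v$. When $*$ is $\oplus$, the result is $(v,u)$. So adjacent entries can be swapped with a constant number of rows.

Write $g$ over $\{\wedge,\neg\}$. For each of its gates in topological order, duplicate the arguments, swap the copies to the end of the list, and apply the gate. Then copy the $m$ outputs to the end in order and delete all other entries. Add an identity row if $D$ is even. ∎

**The reduction.** Take a queue circuit for $g$ with $D$ odd, and let $K\ge m$ be the largest number of input ports in a row. For $0\le\ell\le D+1$ and $1\le j\le K$, put

$$T_\ell=100K(D+2+\ell),\qquad \tau(\ell,j)=T_\ell+20j.$$

These times increase in the lexicographic order of $(\ell,j)$, with gaps of at least 20. Row $\ell$ uses side $k=\ell\bmod2$.

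1. *Choosers.* Input port $j$ of row $\ell$ gets a chooser $(\ell,j)$ on side $k$, scheduled at $\tau(\ell,j)$. She is player $j$ if $\ell=0$, and a reader otherwise.

   As an exception, player $j\le h$ has source $o_j$. For each $a$, we list before her $\tau(0,j)-1$ blanks from $o_j$ to $w_{0,a}^-$. She chooses in round 0, and in a clean play she still enters her write station in round $\tau(0,j)$.

2. *Writers.* Each gate gets a writer for the choosers of its input ports, with one output round per output port. Let $\mu(\ell,j)$ be the output round of output $j$ of row $\ell$.

3. *Wires.* Consider an output of a row $\ell<D$. Let $\varepsilon=1$ if its wire negates and $\varepsilon=0$ otherwise. Messenger $a$ of this output has sink $r^+_{1-k,\;1\oplus a\oplus\varepsilon}$. For an output of row $D$, which is on side 1, messenger 1 has sink $f^+$ and messenger 0 has sink $q_1^+$.

4. *Memory.* Each row $\ell\le D$ gets a delay line on $q_k$, with one group per output, and
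$$\gamma=2,\quad t_0=T_\ell-60K,\quad \alpha_j=\mu(\ell,j)+2,\quad \beta_j=\tau(\ell+1,j)-2.$$

5. *Parking.* Station $p$ gets one delay line, with one group per player, and
$$\gamma=1,\quad t_0=1,\quad \alpha_j=\tau(0,j)+2,\quad \beta_j=\tau(D+1,j)+1.$$

6. *Detectors.* For each reader $(\ell,j)$, put a detector at $\tau(\ell,j)$ on both $r_{k,0}$ and $r_{k,1}$. For each player $j$, put a detector at $\tau(D+1,j)$ on $f$.

We check that this timetable is legal. In step 4, consecutive $\alpha_j$ differ by at least 10, and

$$T_\ell+23\le\alpha_j\le T_\ell+20K+13,\qquad T_\ell+100K+18\le\beta_j\le T_\ell+120K-2.$$

Since $\beta_1-t_0=160K+18\le3(60K+23)$, condition (2) holds. The period ends before $T_\ell+120K$, and the next delay line on $q_k$ starts at $T_\ell+140K$.

In step 5, the first two inequalities of (2) are clear, and $\beta_1-1=T_{D+1}+20\le2T_0\le3(\alpha_1-1)$.

Writers that share a station have disjoint periods, because the times $\tau(\ell,j)$ are at least 20 apart. The same holds for detectors. So no station needs more than three injections in a round.

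All rounds used are $O(KD)$. Hence the list has $O(KD)$ agents, blanks included, and is built in polynomial time. It does not depend on the tie-breaking rule.

**Lemma 6.** *Consider any clean play, and let $x(\ell,j)$ be the bit of chooser $(\ell,j)$. Let $y(\ell,j)$ be the conjunction of the bits chosen at the input ports of the gate that has output $j$ of row $\ell$. Under every tie-breaking rule:*

*(i) Reader $(\ell,j)$ has total delay $\tau(\ell,j)+6$ if $x(\ell,j)=y(\ell-1,j)\oplus\varepsilon$, and $\tau(\ell,j)+7$ otherwise. Here $\varepsilon$ is the sign of the wire into her port.*

*(ii) Player $j$ has total delay $\tau(D+1,j)+5+y(D,j)$.*

*Proof (Lemma 6).* In a clean play everybody follows a path from the table. So only the intended agents enter the write stations, and Lemma 2 applies to every writer. It gives the hypothesis of Lemma 3 for every delay line.

Take output $j$ of row $\ell-1$, where $1\le\ell\le D+1$. Write $y=y(\ell-1,j)$ and $\tau=\tau(\ell,j)$. By Lemmas 2 and 3, messenger $1-y$ leaves the memory in round $\tau-2$, and messenger $y$ in round $\tau-1$. They enter their next station, if they have one, in rounds $\tau-1$ and $\tau$ respectively.

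Suppose that $\ell\le D$. By step 3, the two messengers go to the two read stations of side $\ell\bmod 2$, and the late one goes to the station labelled $1\oplus y\oplus\varepsilon$. By Lemma 2, the reader enters her read station during $[\tau+2,\tau+4]$. So Lemma 4 applies, with $\lambda=0$ exactly when her bit is $y\oplus\varepsilon$. One more round takes her to her sink, which proves (i).

Suppose that $\ell=D+1$. Only messenger 1 continues to $f$, and she enters it in round $\tau-1+y$. By Lemma 3, player $j$ leaves $p$ in round $\tau+1$, so she enters $f$ in round $\tau+2$. Lemma 4 with $\lambda=y$ proves (ii). ∎

It remains to pass from clean plays to equilibria.

*Proof (Theorem 1).* Put $\theta_j=\tau(D+1,j)+5$. The claims about paths follow from Lemma 1.

A lost agent has infinite delay whatever happens, while an agent who takes only safe edges has finite delay. So in every SPE, at every history, the agents who are not lost take safe edges. By Lemma 1, such an agent has exactly one safe edge, unless she is a chooser at her fork.

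In every play, clean or not, the first $h$ players choose in round 0, and every other chooser $(\ell,j)$ is at her fork in round $\tau(\ell,j)-1$. These later rounds are pairwise distinct. A clean history at which a given chooser picks her bit determines the bits chosen in earlier rounds, and is determined by them.

Define the *reduced game* as follows. The choosers pick their bits in lexicographic order, the first $h$ simultaneously, and pay the delays of Lemma 6. We claim that its SPEs are exactly the restrictions of the SPEs of the FRoG to clean histories.

(Restriction.) Take an SPE of the FRoG. From a clean history, its play stays clean, and this remains true if a chooser changes her bit. The delays being compared are therefore those of Lemma 6. So the restriction is an SPE of the reduced game.

(Extension.) Take an SPE of the reduced game, and let the choosers follow it at clean histories. At all histories, let an agent with a unique safe edge take it, and let a lost agent take the first available edge in some fixed order.

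Only the choices of bits at unclean histories remain to be defined. At such a history at most one chooser picks a bit, since two can do so only at the empty history, which is clean. Working backwards through the game tree, let her pick a bit that minimizes her delay, given the other agents' moves and the continuation already defined.

No deviation at a single history is profitable. A lost agent is indifferent. An agent with a unique safe edge would exchange a finite delay for an infinite one. A chooser at her fork is optimal by construction at unclean histories, and by the reduced equilibrium at clean ones. This proves the claim.

In the reduced game, by Lemma 6(i), a reader's delay depends only on her own bit and on bits of the previous row, which are already chosen. Her unique best choice is the value on her wire. So in every SPE, after any bits $x$ of the players, the readers evaluate the queue circuit row by row, and $y(D,j)=g_j(x)$. By Lemma 6(ii), player $j$ then pays $\theta_j+g_j(x)$. Once the readers' unique equilibrium strategies are fixed, what remains is the circuit game with costs shifted by constants. This gives (a) and (b). ∎

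## 4 The Complexity of Subgame Perfect Equilibrium on a Fixed Network

We now apply Theorem 1 to quantified formulas.

**Theorem 2.** *Under every tie-breaking rule, with simultaneous or sequential actions, Find$(G^\star)$ is PSPACE-hard. More precisely, it is PSPACE-hard to determine the edge that a designated agent takes in round 0, even on instances where an SPE exists, all SPEs agree on this edge, and every agent has at most two paths. For polynomial-time rules, Find$(G^\star)$ is in FPSPACE.*

**Theorem 3.** *Under every tie-breaking rule, with simultaneous actions, Exist$(G^\star)$ is PSPACE-hard, even when every agent has at most two paths. It is PSPACE-complete for polynomial-time rules, and in particular under (RO) and (RE).*

*Proof (Theorems 2 and 3).* Membership is a depth-first search of the game tree, as in [Ism18], and holds on all acyclic networks. Let $\mathrm{Eq}(H,C)$ mean that the subgame at history $H$ has an SPE with delay vector $C$. At a terminal history this is checked directly. Otherwise it holds exactly when there is a joint move $\mathbf a$ such that:

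1. $\mathrm{Eq}(H\mathbf a,C)$ holds;
2. for every joint move $\mathbf a'$, some $C'$ satisfies $\mathrm{Eq}(H\mathbf a',C')$;
3. whenever $\mathbf a'$ differs from $\mathbf a$ in the move of exactly one agent $i$, such a $C'$ exists with $C'_i\ge C_i$.

Indeed, different joint moves lead to disjoint subgames, whose equilibria can be chosen independently. Histories, joint moves and delay vectors have polynomial size, and the recursion has polynomial depth. So it runs in polynomial space. To output the paths of an SPE, fix a feasible $C$ at the root and follow witnesses $\mathbf a$ down the tree.

For hardness we reduce from QSAT, which is PSPACE-complete [GJ79]. Let $\Phi=Q_1y_1\cdots Q_Ny_N\,\varphi(y)$ have truth value $v\in\{0,1\}$. Both circuit games below end with $N$ *quantifier players*, who pick $y_1,\dots,y_N$ in turn. An existential player pays $1-\varphi(y)$ and a universal player pays $\varphi(y)$.

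Each subgame that starts with a quantifier player has perfect information, so it has an SPE. In every such SPE, the final value of $\varphi$ equals the truth value of the remaining quantified formula. This follows by induction from the last player, since an existential player obtains the larger of the values of her two subgames and a universal player the smaller. Hence, whatever is played before the quantifier players, equilibrium play yields $\varphi(y)=v$.

(Theorem 2.) Take $h=1$. Before the quantifier players, put one player who picks $x_1$ and pays $x_1\oplus\varphi(y)$. This game has perfect information, so it has an SPE. In every SPE, bit $x_1$ costs her $x_1\oplus v$, so she picks $x_1=v$. By Theorem 1, the FRoG has an SPE, and in all of its SPEs she enters the edge $(o_1,w_{0,v}^-)$ in round 0. Any solution of Find therefore reveals $v$.

(Theorem 3.) Take $h=2$. Before the quantifier players, put two players who pick $x_1,x_2$ simultaneously and pay

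$$g_1=\neg\varphi(y)\wedge(x_1\neq x_2),\qquad g_2=\neg\varphi(y)\wedge(x_1=x_2).$$

If $\Phi$ is true, both pay 0 after each of the four openings. Any opening, followed by SPEs of the four subgames, is then an SPE. If $\Phi$ is false, the two players face matching pennies, whichever SPEs of the subgames are used, and there is no SPE. By Theorem 1, the FRoG has an SPE if and only if $\Phi$ is true. ∎

Matching pennies has to be played before the formula. An SPE needs an equilibrium in every subgame, so a later game without equilibrium would destroy existence even if it arose only off the equilibrium path.

Since strategies are large objects, [Ism18] suggests representing them by polynomial-time algorithms. Already on $G^\star$, this is unlikely to be possible for equilibrium strategies, even with unlimited preprocessing.

**Corollary 1.** *Fix a polynomial-time rule and a type of actions. Suppose that every FRoG on $G^\star$ that has an SPE has one whose strategies are computed from the history by Boolean circuits of size polynomial in $n$. Then PSPACE $\subseteq$ P/poly.*

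*Proof (Corollary 1).* QSAT remains PSPACE-complete for strictly alternating quantifiers and a 3-CNF matrix. On $N$ variables, such a matrix $\varphi_u$ is described by a string $u$ with one bit per possible clause. Consider the following circuit game with $h=1$, which depends only on $N$. Players with cost 0 first pick the bits of $u$. Next, one player picks a bit $x$ and pays $x\oplus\varphi_u(y)$. The quantifier players for $\varphi_u$ come last.

As above, in every SPE and after every $u$, the bit $x$ is the truth value of the formula described by $u$. In the FRoG of Theorem 1, the clean history at which $x$ is chosen can be computed from $u$ in polynomial time, by simulation. Composing this map with a small circuit for that player's strategy gives polynomial-size circuits for QSAT. ∎

## 5 Conclusion

The hardness of subgame perfect equilibrium in FIFO routing games needs neither a large network nor a particular tie-breaking rule. The order of the agents at the sources of one acyclic network is enough. So, unless P = PSPACE, no parameter of the network alone, such as its treewidth or its number of paths, gives a polynomial-time algorithm for each of its fixed values. Under (RE), the guarantee of [CCCW17] for a common sink gives way to a PSPACE-complete existence problem with a constant number of sinks.

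In [Ism18], equilibria inherit their hardness from winning strategies. Our last result shows that on a fixed acyclic network, the winning-strategy problem is not PSPACE-hard under many-one reductions unless NP = PSPACE.

**Theorem 4.** *For every fixed acyclic network $G$, every polynomial-time tie-breaking rule and either type of actions, Br$(G)$ is in P and Win$(G)$ is in coNP.*

*Proof (Theorem 4).* The network has a constant number of paths. For Br, simulate the play for each path of agent $i$.

For Win, call a subtree of the game tree a *refutation* if it contains the root and satisfies the following conditions. At a history where $i$ moves, it has one child for each edge available to her, in which she takes that edge. At any other nonterminal history, it has one child. At each of its terminal histories, $C_i>\theta$.

Every strategy of $i$ is consistent with one branch of a refutation, and fails against opponents who follow that branch. Conversely, suppose that $i$ cannot ensure $C_i\le\theta$ from some nonterminal history. If she moves there, then each of her moves is part of a joint move after which she still cannot. If she does not move there, some successor has this property. Starting from the root, this builds a refutation.

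Different leaves of a refutation correspond to different paths taken by $i$. So it has a constant number of branches, each of polynomial length, and it can be checked in polynomial time. ∎

We leave two questions open. Do two sinks suffice for hardness on a fixed network under (RE)? Does a single sink suffice under (RO) or (RR)?
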